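# Universal Compression of Large-Alphabet Memoryless Sources with Side Information at the Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router can use stored traffic to decode a new packet even if the sender has never seen that traffic. We study how many bits this saves in the correlation model of Beirami and Fekri, for packets of length $n$ from memoryless sources on $n^{\kappa+o(1)}$ letters, $\kappa>1$. The memory has polynomial length, performance is averaged over relabelings of the alphabet, and a code must have error probability at most $\epsilon$ under every source. For strongly correlated sources and $(\ln n)^{18}\le\ln(1/\epsilon)\le n^{1-\gamma}$ with fixed $\gamma>0$, we determine the optimal length for every source, up to $o(n)$ and a vanishing fraction of the packet entropy. It is given by a convex program, and one code attains it for all sources at once. We then evaluate two cases, with converses that already hold at $\epsilon=1/n$. For Zipf's law, a long shared memory gives a constant-factor gain, while a memory at the decoder alone gives none. For sparse sources and a long, well-correlated memory, the fraction of the redundancy that remains is a Christoffel function. Its degree increases each time $n$ passes $N^{2/3},N^{4/5},N^{6/7},\dots$, where $N$ is the effective support size.

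## I. Introduction

A network packet is usually too short to reveal the statistics of its source, so universal compression of a single packet carries a large overhead. Earlier traffic from a related source can supply the missing statistics. Beirami and Fekri [1] modeled this with two sources whose parameters are correlated, and considered four strategies, according to whether the encoder and the decoder hold the earlier traffic. They characterized the redundancy when both hold it. They also showed that a copy at the encoder alone is useless, and that a copy at the decoder alone is useless for zero-error codes.

This leaves a memory at the decoder alone with a small probability of error, which is the case that requires no synchronization of memories. Codes for it were proposed in [2], [3] for a fixed number of parameters. The Slepian–Wolf theorem [4] suggests that little is lost when the encoder cannot see the memory. That theorem, however, assumes that the encoder knows which rate suffices. A universal encoder can learn the rate through feedback [5], [6]. Without feedback it must infer the rate from the packet.

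For mixtures of sources, Kuzuoka and Watanabe [7] showed that the encoder can adapt to components that it can distinguish, and must provide for the worst of several components with the same marginal (see also [6]). For a known source on a fixed alphabet, rates that depend on the type were optimized in [8], [9]. Our formula quantifies the same principle when the alphabet grows and different sources are only partly distinguishable. The paper is organized as follows.

- In Section II, we explain why large alphabets are the relevant regime and discuss related work in statistics.
- In Section III, we give the formal setup. Sources are memoryless, the alphabet and the memory have polynomial size, and performance is averaged over relabelings.
- In Section IV, we show that the overlap between the packet and the memory concentrates.
- In Section V, we find the first-order redundancy of all four strategies for every source, assuming strong correlation. The main result, Theorem 2, treats decoder side information for $(\ln n)^{18}\le\ln(1/\epsilon)\le n^{1-\gamma}$.
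- In Section VI, we show that decoder side information does not help with rare letters whose probabilities are spread over many scales. If they lie on one scale and the effective memory is long enough, its benefit follows an explicit staircase. Both results allow $\epsilon=1/n$.
- In Section VII, we note that the prefix constraint does not affect the results.
- In Section VIII, we give examples, including one in which shared memory halves the traffic and decoder memory saves nothing to first order.
- Section IX concludes the paper.

## II. Motivation

Suppose that a server sends a packet $x^n$ to a router that has stored a string $y^m$ from another server. With $d$ parameters and $d$ fixed, the redundancy is about $\frac d2\log n$, so the relative saving tends to zero. The large gains reported in [1] arise in an example with more parameters than packet symbols. To study a constant-factor gain asymptotically, the dimension must grow with $n$. We take memoryless sources whose alphabet is polynomially larger than the packet. A letter may be a word, or a chunk in a deduplication system.

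A letter that the router has already seen can be identified with fewer bits than a new one. The server must therefore certify, from $x^n$ alone, that many of its letters occur in $y^m$. This resembles the unseen species problem, for which linear programs were introduced in [10], [11] and minimax rates were obtained in [12], [13]. Those rates concern the worst source. We need the best one-sided bound at each individual source.

Several of our tools come from that literature. Union bounds over profiles appear in [14], and moment matching for rare letters in [15], [16]. Bounds on unseen classes through the truncated moment problem go back to Harris [17] (see also [18]). The exponent $2/3$ occurs in testing uniformity on an unknown support [19].

The main additional difficulty is that a competing code may examine all letter frequencies, whereas our code chooses its saving from the small ones only. To show that it loses nothing, we alter the rare letters of a source while keeping its frequent letters fixed. Lemma 6 (appendix) shows that this costs only a factor $1+o(1)$ in divergence.

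## III. Problem Setup

Let $\mathcal X=\{1,\dots,k\}$, and let $P$ be a distribution on $\mathcal X$ with entropy $H(P)$. We write $\log$ for the base-2 logarithm and $\log^+=\max\{\log,0\}$.

We use the correlation model of [1], with the prior that is uniform on the relabelings of $P$. Thus $\theta_1$ is a random relabeling of $P$, the hidden string $Z^t$ is i.i.d. from $\theta_1$, and $\theta_2$ is a fresh draw from the posterior given $Z^t$. The packet $X^n$ is i.i.d. from $\theta_1$ and the memory $Y^m$ is i.i.d. from $\theta_2$. The value $t=\infty$ means $\theta_2=\theta_1$.

The joint law $\mathbb P_P$ is invariant under relabeling, and $(\theta_2,Z^t)$ has the same law as $(\theta_1,Z^t)$. As in [1], the effective memory length $m^\star$ is defined by $1/m^\star=1/m+2/t$. We call the sources *strongly correlated* if $t/m\to\infty$.

**Assumption 1.** Throughout, $n\to\infty$, the constants $\kappa>1$ and $\gamma>0$ are fixed, and

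$$k=n^{\kappa+o(1)},\qquad n\le m\le n^{O(1)},\qquad \epsilon=e^{-L},\qquad \ln n\le L\le n^{1-\gamma}.$$

Either $t\le n^{O(1)}$ or $t=\infty$.

The strategies Ucomp, UcompE, UcompD and UcompED give $Y^m$ to neither end, the encoder, the decoder and both ends. We index them by U, E, D and ED. Codes are deterministic and prefix-free, and $\ell$ denotes the codeword length.

**Definition 1.** A code is *reliable* if its error probability under $\mathbb P_{P'}$ is at most $\epsilon$ for every $P'$. The redundancy and the side information gain of strategy $\bullet$ at $P$ are

$$R_\bullet(P)=\min_{\text{reliable codes}}\mathbb E_P\,\ell-nH(P),\qquad g_\bullet(P)=\frac{nH(P)+R_{\rm U}(P)}{nH(P)+R_\bullet(P)}.$$

The minimizing code may be designed for $P$, but it must still decode correctly under other sources. A code with error at most $\epsilon$ for each individual labeling is in particular reliable.

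A quantity is *negligible* if it is $o(n(H(P)+1))$. We write $\simeq$, $\lesssim$ and $\gtrsim$ for relations that hold up to a negligible term. In Sections IV and V these terms are uniform in $P$. If $H(P)$ is bounded away from zero, they change the gain by a factor $1+o(1)$, so low-entropy sources are covered.

Let $A$ be the set of letters in the packet and $D=|A|$. The *profile* $\varphi=(\varphi_j)_{j\ge0}$ lists how many letters of $\mathcal X$ occur exactly $j$ times. Profiles are partitions of $n$, so there are $e^{O(\sqrt n)}$ of them. Let $2^{\ell_0(x^n)}$ be the number of strings with the profile of $x^n$. Given its profile, $X^n$ is uniform on these strings. The *saving* of a code is $\Gamma=\ell_0-\ell$.

Put $\operatorname{poi}(j;\lambda)=e^{-\lambda}\lambda^j/j!$. For a measure $\rho$ on $[0,\infty)$, with total mass $\|\rho\|$, define

$$\Phi_j(\rho)=\int\operatorname{poi}(j;\lambda)\,d\rho(\lambda).$$

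To the source we attach the measure $\rho_P=\sum_{a\in\mathcal X}\delta_{nP(a)}$. We also define

$$s(\lambda)=\log^+\!\Big(\frac kn\min\{\lambda,1\}\Big),\qquad f_m(\lambda)=(1-e^{-\lambda})(1-e^{-m\lambda/n})s(\lambda),\qquad I_m(P)=\int f_m\,d\rho_P.$$

For $m=\infty$ the middle factor is omitted. Each $f_m$ is Lipschitz with constant $O(\log n)$. Hence, if $P'$ is obtained by normalizing $k$ weights $\lambda_i$ whose sum is $n+O(n/\ln^3n)$, then

$$I_m(P')=\sum_if_m(\lambda_i)+O(n/\ln^2n).\tag{1}$$

Let $\bar D=\int(1-e^{-\lambda})\,d\rho_P$, so that $I_m(P)\le\bar D\log k$. Separating the letters with $P(a)\ge n^{-1/2}$ gives $\bar D\log n\le\sqrt n\log n+2nH(P)$. Thus $o(\bar D\log n+n)$ is negligible.

An event is *overwhelming* if it fails with probability at most $\exp(-n/(\ln n)^{O(1)})$, which is $o(\epsilon)$. We use two standard facts. First, replacing a sample length by a Poisson variable with the same mean makes the letter counts independent, and any probability is at most $n^{O(1)}$ times its Poissonized version. Second, consider a sum of independent terms in $[0,(\ln n)^{O(1)}]$, or such a sum over a Poisson process, with mean at most $n(\ln n)^{O(1)}$. By Bernstein's inequality it is within $n/\ln^3n$ of its mean with overwhelming probability. We then say that it *concentrates*.

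## IV. Implications of the Correlation Model

Let $\lambda_a=n\theta_1(a)$. Let $M_a$ be the number of occurrences of $a$ in $Y^m$, and $B=\{a:M_a\ge1\}$. Define

$$S_\infty=\sum_{a\in A}s(\lambda_a),\qquad S=\sum_{a\in A\cap B}s(\lambda_a),\qquad \hat S=\sum_{a\in A}\lfloor s(nM_a/m)\rfloor .$$

The first two sums will bound the saving of any code, and the third will be achievable. We use the slack $\sigma=\xi(D\log n+n)$, where $\xi=(\ln n)^{-1/2}+(m/t)^{1/8}$ for strongly correlated sources and $\xi=(\ln n)^{-1/2}$ otherwise.

**Lemma 1.** With overwhelming probability, $|D-\bar D|$ and $|S_\infty-I_\infty(P)|$ are at most $n/\ln^3n$. For strongly correlated sources, with overwhelming probability also

$$S\le I_m(P)+\sigma/2,\qquad \hat S\ge I_m(P)-\sigma/2.$$

*Proof.* Condition on $(\theta_1,\theta_2)$ and Poissonize $n$ and $m$. All four sums concentrate, which proves the first claim.

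If $M$ is Poisson with mean $mp$, then $s(nM/m)\ge s(np)-mp/M$ for $M\ge1$, and $\mathbb E[mp/M;M\ge1]\le2$. Therefore

$$\mathbb ES=\sum_a(1-e^{-\lambda_a})\big[(1-e^{-m\theta_2(a)})s(\lambda_a)\big],$$

$$\mathbb E\hat S\ge\sum_a(1-e^{-\lambda_a})\big[(1-e^{-m\theta_2(a)})s(n\theta_2(a))-3\big].$$

This settles $t=\infty$.

For finite $t$, let $\zeta=(m/t)^{1/4}$ and $u(p)=\max\{p,1/m\}$, and let $\hat p_a$ be the frequency of $a$ in $Z^t$. Call $a$ *good for* $\theta$ if $|\hat p_a-\theta(a)|\le\zeta u(\theta(a))$, and *bad* otherwise.

If $a$ is good for both parameters, then $|\theta_1(a)-\theta_2(a)|\le3\zeta u(\theta_1(a))$. The two values $e^{-m\theta_i(a)}$ then differ by $O(\zeta)$. Moreover, either the two values $\theta_i(a)$ are within a factor 2, or both are $O(\zeta/m)$. Hence both brackets above equal $(1-e^{-m\theta_1(a)})s(\lambda_a)+O(\zeta\log n+1)$.

A letter that is good for $\theta_1$ satisfies $\theta_1(a)\le2(\hat p_a+1/m)$. So the sum of $1-e^{-\lambda_a}$ over the remaining letters is at most

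$$\sum_{a\text{ bad for }\theta_1}\min\{1,\lambda_a\}+2\sum_{a\text{ bad for }\theta_2}\min\{1,n\hat p_a+n/m\}.\tag{2}$$

Each sum involves only one pair $(\theta_i,Z^t)$, and $Z^t$ is i.i.d. given $\theta_i$. Poissonize $t$ and put $p=\theta_i(a)$, so that $\mathbb E(\hat p_a-p)^2=p/t$. The letter is bad with probability at most $\zeta^2$. When it is bad, $\hat p_a+1/m\le3m(\hat p_a-p)^2/\zeta^2$, and the right side has mean $3\zeta^2p$. Thus (2) has mean $O(\zeta^2\bar D)$ and concentrates. The total error is $O((\zeta\log n+1)\bar D+n/\ln^2n)$, which is at most $\sigma/2$. ∎

In particular, $\mathbb E_P\sigma$ is negligible.

## V. Average Redundancy

### A. Two Coding Lemmas

Let $I_*$ denote $I_\infty$ in general. For strongly correlated sources it may also denote $I_m$. We use the same convention for $f_*$.

**Lemma 2.** (a) For any code of any strategy, with overwhelming probability either decoding fails or $\Gamma\le I_*(P)+\sigma$.

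(b) If the code is reliable, $v\ge0$, and $\mathbb P_P(\Gamma>v+\sigma)\to0$, then $\mathbb E_P\Gamma\lesssim v$.

*Proof.* Let $(B_*,S_*)=(\mathcal X,S_\infty)$. If $m\le k/2$, we may instead take $(B_*,S_*)=(B,S)$. Let $\mathcal F$ consist of $Y^m$ and the values of $\theta_1$ on $B_*$. Given $\mathcal F$, the law of $X^n$ is invariant under permuting positions and under permuting the letters outside $B_*$.

Let $T$ be the type class of $x^n$ and $U=|A\setminus B_*|$. By a union bound over positions, a given set of letters appears with probability at most $\prod\min\{1,\lambda_a\}$. Hence

$$\mathbb P(x^n\mid\mathcal F)\le\frac1{|T|}\binom{k-|B_*|}{U}^{-1}\prod_{a\in A\cap B_*}\min\{1,\lambda_a\}\le\frac{2^{S_*}}{|T|}\Big(\frac{2n}k\Big)^D .$$

Also $2^{\ell_0}\le|T|\binom kD\binom nD\le|T|(k/n)^D(en/D)^{2D}$. It follows that

$$-\log\mathbb P(X^n\mid\mathcal F)\ge\ell_0-S_*-3D\log(en/D).\tag{3}$$

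The last term is $o(\sigma)$, as is seen by treating $D\ge n/\ln n$ and $D<n/\ln n$ separately.

Given $\mathcal F$, correctly decoded strings have distinct codewords. We may ignore lengths above $n\log k$, since they give $\Gamma<0$. The sum of $2^{-\ell}$ over the other correctly decoded strings is at most $n\log k+1$. So correct decoding with $\ell\le-\log\mathbb P(X^n\mid\mathcal F)-n/\ln n$ has probability at most $(n\log k+1)2^{-n/\ln n}$.

Part (a) now follows from (3) and Lemma 1. For $I_m$ with $m>k/2$, we use $S_\infty$ and the bound $I_\infty-I_m\le2\bar D$.

For (b), we have $\Gamma\le n\log k$ always, and $\Gamma\le I_\infty+\sigma$ except with probability $2\epsilon$. Thus

$$\mathbb E\Gamma\le v+\mathbb E\sigma+I_\infty\,\mathbb P(\Gamma>v+\sigma)+2\epsilon n\log k\lesssim v.\qquad∎$$

**Lemma 3.** Suppose that the encoder chooses an integer $v\in[0,D\log(k/n)]$ by a rule that is invariant under relabeling, and that the decoder has $Y^m$. There is a code with

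$$\ell\le\ell_0-v+2D+O(L+\sqrt n)$$

whose error probability is at most $\mathbb P_P(\hat S<v)+\epsilon/2$ for every $P$.

*Proof.* The encoder sends the profile, the value $v$, and the index of $x^n$ among the strings with this profile and letter set $A$. This takes $\ell_0-\log\binom kD+O(\sqrt n)$ bits. It then sends a hash of $A$ with $\lceil\log\binom kD-v+2D+2L+\ln^3n\rceil$ bits. The first two fields determine the total length, so the code is prefix-free.

The decoder gives letter $a$ the score $c_a=\lfloor s(nM_a/m)\rfloor$. It searches for the hash among the $D$-sets with total score at least $v$. Since $\sum_a2^{c_a}\le2k$, their number is at most $2^{-v}(2k)^D/D!\le2^{2D-v}\binom kD$. For a random hash function and a fixed pair $(A,c)$, a false match has probability at most $\epsilon2^{-\ln^3n}$.

The pairs $(A,c)$ form $e^{O(\ln^2n)}$ orbits under relabeling, because scores take $O(\log n)$ values. By Markov's inequality, for each $(D,v)$ some hash function has false matches on at most a fraction $\epsilon/2$ of every orbit. Under any $\mathbb P_P$, the pair is uniform on its orbit given $v$ and the orbit. ∎

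### B. Ucomp, UcompE and UcompED Coding Strategies

**Theorem 1.** Under Assumption 1,

$$R_{\rm U}(P)\simeq R_{\rm E}(P)\simeq\mathbb E_P\ell_0-nH(P)\simeq I_\infty(P),\qquad R_{\rm ED}(P)\gtrsim0 .$$

For strongly correlated sources, $R_{\rm ED}(P)\simeq I_\infty(P)-I_m(P)$.

*Proof.* Sending the profile and the index of the string takes $\ell_0+O(\sqrt n)$ bits. Conversely, a decoder without $Y^m$ produces fewer than $2^{j+1}$ strings from codewords of length at most $j$. So it decodes correctly with $\Gamma\ge n/\ln n$ with probability at most $2^{1-n/\ln n}$. The optimal length for U and E is therefore $\simeq\mathbb E\ell_0$.

For ED with strongly correlated sources, Lemma 3 with $v=\hat S$, together with Lemmas 1 and 2, shows that the optimal length is $\simeq\mathbb E\ell_0-I_m$. For any $t$ it is $\gtrsim\mathbb E\ell_0-I_\infty$.

It remains to show that $nH(P)\simeq\mathbb E\ell_0-I_\infty$. Taking expectations in (3) with $B_*=\mathcal X$ gives $\gtrsim$. For the reverse inequality, apply Fano's inequality to the ED code with $m=k$ and $t=\infty$:

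$$nH(P)\le H(X^n\mid Y^k)\lesssim\mathbb E\ell_0-I_k\simeq\mathbb E\ell_0-I_\infty.\qquad∎$$

### C. UcompD Coding Strategy

Let $d(x\|y)=x\ln(x/y)-x+y$. This function is jointly convex and homogeneous, and hence subadditive. In particular, adding the same positive number to both arguments does not increase it. Put

$$J=\lceil\ln^{12}n\rceil,\qquad h=J\ln^2n,\qquad K_q(x\|y)=\sum_{j=0}^qd(x_j+1\,\|\,y_j+1),$$

and define

$$V_m(P)=\inf\Big\{\int f_m\,d\rho\ :\ \|\rho\|\le k,\ \ K_{2J}\big(\Phi(\rho_P)\,\|\,\Phi(\rho)\big)\le L\Big\}.\tag{4}$$

This is a convex program over measures, and $\rho_P$ is feasible. Its value is the smallest benefit of shared memory among the alternatives that a typical profile cannot exclude at level $\epsilon$. We now state the main result.

**Theorem 2.** Let Assumption 1 hold with $L\ge\ln^{18}n$. For strongly correlated sources,

$$R_{\rm D}(P)\simeq I_\infty(P)-V_m(P)$$

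uniformly in $P$, and a single reliable code attains this for all $P$. For arbitrary $t$, we have $R_{\rm D}(P)\gtrsim I_\infty(P)-V_\infty(P)$.

*Proof of achievability.* Let $\hat V$ be the value of (4) with $\Phi(\rho_P)$ replaced by the observed profile $\varphi$ and $L$ replaced by $L+h$. Set $\hat V=0$ if no measure is feasible. We apply Lemma 3, taking for $v$ the integer part of $\hat V-\sigma$ after clipping it to $[0,D\log(k/n)]$.

By Lemma 5(a) (appendix) and Poissonization, for every $P$ and $y$,

$$\mathbb P_P\big(K_{2J}(\varphi\|\Phi(\rho_P))>y\big)\le e^{h/2-y}.\tag{5}$$

Taking $y=L+h$ shows that $\hat V\le I_m(P)$ except with probability $o(\epsilon)$. Lemma 1 then gives $\mathbb P_P(\hat S<v)=o(\epsilon)$, so the code is reliable. The upper clipping is inactive outside an event of probability $o(\epsilon)$, since $\hat S\le D\log(k/n)$.

Now take $y=h$ in (5). By Lemma 5(b), with probability at least $1-1/n$, every $\rho$ that is feasible for $\hat V$ satisfies $K_{2J}(\Phi(\rho_P)\|\Phi(\rho))\le(1+\eta)L$, where $\eta=O(1/\ln n)$. By convexity, $(\rho+\eta\rho_P)/(1+\eta)$ is then feasible in (4). Hence $V_m(P)\le\hat V+\eta I_m(P)$. It follows that $\mathbb E_Pv\gtrsim V_m(P)$, and Theorem 1 gives the upper bound.

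*Proof of the converse.* Fix a reliable UcompD code and a feasible $\rho$. The saving $\Gamma$ is now a function of $x^n$ alone. Put $\eta=(\ln n)^{-1/2}$ and

$$v=\int f_*\,d\rho+\eta\bar D\log k+n/\ln n.$$

By Lemma 2(b) and Theorem 1, it suffices to prove that

$$\mathbb P_P(\Gamma>v+\sigma)<1/\ln n.\tag{6}$$

*Step 1: localization.* Let $\alpha=(\ln n)^{-10}$ and $\pi(\lambda)=(1-\eta)e^{-\alpha\lambda}\mathbf 1\{\lambda\le J/2\}$. Lemma 6 and convexity give

$$K_J\big(\Phi(\pi\rho_P)\,\|\,\Phi(\pi\rho)\big)\le(1-\eta)L+O(L/\ln n).\tag{7}$$

Here the cutoff at $J/2$ changes each coordinate by at most $ke^{-(\ln n)^2/2}$, and hence changes the divergence by $o(1)$.

*Step 2: two experiments.* In experiment 0, letter $a$ has weight $nP(a)$ and a Poisson count with that mean. It is marked with probability $\pi(nP(a))$. All counts and marks are independent.

In experiment 1, the marked letters are discarded. New letters are added, whose weights form an independent Poisson process with intensity

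$$\pi\rho+2\cdot\mathbf 1\{\lambda\le2J\}\,d\lambda .$$

Each new letter has a Poisson count with mean equal to its weight.

The *record* of an experiment consists of the unmarked letters, their counts, and the sequence $\psi=(\psi_j)_{j\ge0}$. Here $\psi_j$ is the number of marked letters with count $j$ in experiment 0, and the number of new letters with count $j$ in experiment 1. Call $\psi$ *typical* if

$$\sum_j\psi_j\le k,\qquad \psi_j=0\ \text{ for }j>J,\qquad K_J(\psi\|\Phi(\pi\rho_P))\le h.$$

By Lemma 5(a) and the cutoff in $\pi$, the sequence $\psi$ is typical in experiment 0 with probability at least $1-1/n$.

In experiment 1, the $\psi_j$ are independent Poisson variables, independent of the rest of the record. For $j\le J$ their means lie between $\Phi_j(\pi\rho)+1$ and $\Phi_j(\pi\rho)+2$. The remaining means sum to $O(J)$. By Stirling's formula, Lemma 5(b) and (7), each typical $\psi$ satisfies

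$$-\ln\mathbb P_1(\psi)\le K_J(\psi\|\Phi(\pi\rho))+O(J\ln n)\le(1-\eta/2)L .$$

The rest of the record has the same law in both experiments. Therefore every function $F$ of the record with values in $[0,1]$ satisfies

$$\mathbb E_1F\ge\epsilon\,e^{\eta L/2}\,(\mathbb E_0F-1/n).\tag{8}$$

*Step 3: the alternative source.* The total weight in experiment 1 has mean

$$n+4J^2+\sum_jj\big(\Phi_j(\pi\rho)-\Phi_j(\pi\rho_P)\big).$$

For $1\le j\le J$ the differences are $O(\sqrt{nL})$. This follows from (7), the inequality $(\sqrt x-\sqrt y)^2\le d(x\|y)$, and $\Phi_j(\rho_P)\le n$. The terms with $j>J$ sum to $o(1)$. The removed and added weights are at most $2J$, so their sums concentrate. Hence the total weight is $n+O(n/\ln^3n)$ with overwhelming probability.

The sum of $f_*$ over all weights also concentrates. Since $1-\pi(\lambda)\le\eta+\alpha\lambda$, its mean is at most

$$\int f_*\,d\rho+\eta\bar D\log k+(\alpha n+4J)\log k.$$

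When experiment 1 has exactly $k$ letters, let $P'$ be their normalized weights. By (1), outside an event of probability $o(\epsilon)$, this $P'$ satisfies $I_*(P')\le v$.

*Step 4: comparison.* A record with exactly $k$ letters and total count $n$ determines a profile. Let $F$ be the fraction of the strings with this profile that have $\Gamma>v+\sigma$. For all other records, set $F=0$.

Given $k$ weights and total count $n$, the counts are multinomial. By Step 3, Lemma 2(a) and reliability at $P'$, we get $\mathbb E_1F\le\epsilon+o(\epsilon)$. On the other hand,

$$\mathbb E_0F=\operatorname{poi}(n;n)\,\mathbb P_P(\Gamma>v+\sigma).$$

If (6) failed, we would have $\mathbb E_0F\ge2/n$. Then (8) would give $\mathbb E_1F\ge\epsilon e^{\eta L/2}/n$, a contradiction. ∎

Theorem 2 shows that designing the code for a particular $P$ brings no first-order benefit. The price of withholding the memory from the encoder is $I_m(P)-V_m(P)$, and it comes from having to remain reliable under other sources.

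## VI. Side Information Gain

We now evaluate the redundancy along sequences of sources $P=P_n$. The next lemma uses quadrature to construct an alternative in which much of the mass lies on letters too rare to give any saving.

**Lemma 4.** Fix an integer $r\ge0$. Let $b\ge(2n/k)\ln n$ satisfy one of the following:

1. $nb^{2r+2}\to0$;
2. $L\ge\ln^{18}n$ and $nb^{2r+2}\le L/\ln^2n$.

Let $\rho_1$ be the restriction of $\rho_P$ to $[0,b/\ln n]$, and put $n\omega=\int\lambda\,d\rho_1$. Then there are $z\in[0,2n\omega/k]$ and a real polynomial $Q$ of degree at most $r$ with $Q(z)=1$ such that, for any $t$,

$$R_{\rm D}(P)\gtrsim\int f_\infty\,d\rho_1-\Big(n\omega-\int\lambda Q^2\,d\rho_1\Big)\log\frac{kb}n .$$

*Proof.* We have $k_1=\|\rho_1\|\ge k/2$. Let $\rho_2$ be the Gauss–Radau quadrature of $\rho_1$, with one node at $b$ and $r+1$ nodes in $[0,b/\ln n]$. To obtain it, take the Gauss quadrature [20] of $(b-\lambda)\rho_1$, divide it by $b-\lambda$, and place the remaining mass at $b$. The moments of $\rho_1$ and $\rho_2$ agree up to order $2r+2$. The mass at $b$ is nonnegative, as is seen by integrating the square of the polynomial that vanishes at the other nodes. If $\rho_1$ has at most $r+1$ atoms, take $\rho_2=\rho_1$.

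Let $z$ be the smallest node and $w$ its mass. Then $z\le n\omega/k_1$, so $s(z)\le1$. Let $Q$ be the polynomial of least degree that equals 1 at $z$ and vanishes at the other nodes below $b$. Exactness of the quadrature gives

$$n\omega\ge wz\ge\int\lambda(1-\lambda/b)Q^2\,d\rho_1\ge(1-1/\ln n)\int\lambda Q^2\,d\rho_1 .$$

Since $f_\infty(\lambda)\le\lambda s(\lambda)$, it follows that

$$\int f_\infty\,d\rho_2\le\Big(n\omega-\int\lambda Q^2\,d\rho_1\Big)\log\frac{kb}n+O(n\omega).$$

The last term is $O(\bar D)$ and hence negligible. Put $\rho=\rho_P-\rho_1+\rho_2$. It remains to show that $R_{\rm D}\gtrsim I_\infty-\int f_\infty\,d\rho$. Taylor expansion and the matching moments give, for $c\in\{1,2\}$,

$$\sum_j\Big|\int\operatorname{poi}(j;c\lambda)\,d(\rho_1-\rho_2)\Big|=O(nb^{2r+2}).\tag{9}$$

In case 2, the bound $d(x\|y)\le(x-y)\ln(x/y)$ and (9) show that $\rho$ is feasible in (4). Theorem 2 then applies.

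In case 1, replace the $k_1$ weights in $\rho_1$ by i.i.d. draws from $\rho_2/k_1$, and let $P'$ be the resulting normalized source. By concentration and (1), we have $I_\infty(P')\le\int f_\infty\,d\rho+n/\ln n$ with probability $1-o(1)$.

In both the original and the modified model, give each letter a Poisson count with mean twice its weight. With probability $1-o(1)$, none of the $k_1$ letters has count above $2r+2$. By Lemma 7 (appendix), the numbers of these letters with counts $1,\dots,2r+2$ are within $o(1)$ in total variation of independent Poisson variables. By (9), their means in the two models differ by $o(1)$. So the two profiles are within $o(1)$ in total variation.

With probability $1-o(1)$ there are at least $n$ draws, and we keep $n$ of them at random. Since a string is uniform given its profile, the laws of $X^n$ under $\mathbb P_P$ and under the mixture of the $\mathbb P_{P'}$ are within $o(1)$. Lemma 2(a) at $P'$ therefore yields

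$$\mathbb P_P\Big(\Gamma>\int f_\infty\,d\rho+n/\ln n+\sigma\Big)\to0$$

for every reliable UcompD code. Lemma 2(b) and Theorem 1 complete the proof. ∎

We first consider rare letters whose probabilities are spread over many scales.

**Theorem 3.** Let Assumption 1 hold and fix $0<\delta<\kappa-1$. Call a letter *rare* if $P(a)\le n^{-1-\delta}$, and let $\omega$ be the mass of the rare letters. Suppose that the rare letters with $P(a)\in[p,2p]$ have mass $o(\omega)$, uniformly in $p$. Then, for any $t$,

$$R_{\rm D}(P)\gtrsim\sum_{a\text{ rare}}f_\infty(nP(a)).$$

*Proof.* Apply Lemma 4 with $b=n^{-\delta}\ln n$ and $(2r+2)\delta>1$. Write $Q(\lambda)=\prod_i(1-(\lambda-z)/y_i)$, with at most $r$ factors, and fix $0<\eta<1/2$. If $\lambda\ge2z$ and $\lambda$ lies in none of the intervals $[\eta|y_i|,4|y_i|]$, then every factor has modulus at least $1-\eta$.

These intervals and $[\eta z,2z]$ are covered by a bounded number of intervals of the form $[x,2x]$. They therefore contribute $o(n\omega)$ to $\int\lambda\,d\rho_1$. The range $\lambda<\eta z$ contributes at most $k\eta z\le2\eta n\omega$. Hence

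$$\int\lambda Q^2\,d\rho_1\ge(1-\eta)^{2r}(1-2\eta-o(1))\,n\omega .$$

Since $\eta$ is arbitrary and $n\omega=O(\bar D)$, the claim follows from Lemma 4. ∎

By Theorem 1, the right side is the whole contribution of the rare letters to $R_{\rm U}$. A shared memory with $m\ge k$ from a strongly correlated source removes it. A memory at the decoder removes none of it to first order.

Next we consider rare letters on a single scale. For a probability measure $\nu$ on $(0,\infty)$ with finite moments, the Christoffel function at the origin is

$$\Lambda_r(\nu)=\min\Big\{\int Q^2\,d\nu\ :\ \deg Q\le r,\ Q(0)=1\Big\}.$$

In particular, $\Lambda_0=1$.

**Theorem 4.** Let Assumption 1 hold with $L=n^{\beta+o(1)}$, where $0\le\beta<1$. Let $N=n^{\mu+o(1)}$ with $1<\mu<\kappa$, and let $m^\star\ge N\ln^2n$. Call a letter *light* if $P(a)<(\ln n)^2/n$, and let $\omega>0$ be the mass of the light letters. Suppose that, for $a$ drawn from $P$ conditioned on being light, $NP(a)$ converges in law and in all moments to a probability measure $\nu$ on $(0,\infty)$ with finite moments. If $\frac{1-\beta}{2(\mu-1)}$ is not an integer and $r$ is its integer part, then

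$$R_{\rm U}\simeq\omega n\log\frac kN,\qquad R_{\rm ED}\simeq0,\qquad R_{\rm D}\simeq\Lambda_r(\nu)\,\omega n\log\frac kN .$$

The last value is attained by a code that does not depend on $N$, $\omega$ or $\nu$.

*Proof.* There are at most $n/\ln^2n$ letters that are not light, and they contribute $o(n)$ to $I_\infty$. We may assume that $\omega\ge1/\ln^2n$, since otherwise every quantity in the statement is negligible.

The moment assumption gives $(NP(a))^{j+1}=O(N)$ for light letters and every fixed $j$. Hence $NP(a)\le n^{o(1)}$. Use only the first $m'=\min\{m,\lfloor t/\ln n\rfloor\}$ symbols of the memory. Then $t/m'\to\infty$ and $m'\ge N\ln n$. Consequently $I_{m'}\simeq I_\infty\simeq\omega n\log(k/N)$, and Theorem 1 gives the first two claims.

*Upper bound.* Use the code of Theorem 2 with $m'$ and $L'=\max\{L,\ln^{18}n\}$. For $0\le j\le2r$,

$$\Phi_{j+1}(\rho_P)=(1+o(1))\frac{\omega n}{(j+1)!}\Big(\frac nN\Big)^j\int u^j\,d\nu .$$

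This exceeds $L'$ by a power of $n$, because $1-2r(\mu-1)>\beta$. So every feasible $\rho$ satisfies $\Phi_{j+1}(\rho)=(1+o(1))\Phi_{j+1}(\rho_P)$.

Let $\nu'$ be the image of $\lambda e^{-\lambda}\rho/(\omega n)$ under $u=N\lambda/n$. Its moments of orders $0,\dots,2r$ then converge to those of $\nu$. Let $Q$ attain $\Lambda_r$. Given $\eta>0$, choose $u_0>0$ such that $Q^2\ge1/(1+\eta)$ on $[0,u_0]$. Then $\nu'([0,u_0])\le(1+\eta)\Lambda_r+o(1)$. For $u>u_0$ we have $f_{m'}(\lambda)\ge(1-o(1))\lambda e^{-\lambda}\log(k/N)$. Therefore

$$V_{m'}\ge\big(1-(1+\eta)\Lambda_r-o(1)\big)\,\omega n\log(k/N).$$

Letting $\eta\to0$ gives the upper bound.

*Lower bound.* We may assume that $\Lambda_r>0$. Take $b=n^{1+\eta}/N$, with $\eta>0$ so small that $(2r+2)(\mu-1-\eta)>1-\beta$. Case 1 of Lemma 4 applies if $\beta=0$, and case 2 applies if $\beta>0$. The measure $\rho_1$ consists exactly of the light letters.

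Since $\Lambda_r>0$, the measure $\nu$ has more than $r$ support points. Its moment matrix $G=(\int u^{i+j}d\nu)_{0\le i,j\le r}$ is thus positive definite. The minimum of $\int Q^2d\nu$ subject to $\deg Q\le r$ and $Q(u)=1$ equals $1/(e_u^{\mathsf T}G^{-1}e_u)$, where $e_u=(1,u,\dots,u^r)^{\mathsf T}$. This is continuous in $(G,u)$.

In Lemma 4 we have $Nz/n\to0$. Hence $\int\lambda Q^2d\rho_1\ge(\Lambda_r-o(1))\omega n$, and

$$R_{\rm D}\gtrsim\omega n\log\frac kN-(1-\Lambda_r)\,\omega n\Big(\log\frac kN+\eta\log n\Big).$$

Letting $\eta\to0$ completes the proof. ∎

The steps have a simple explanation. Letters that occur $j$ times in the packet reveal the moment of $\nu$ of order $j-1$. Raising the degree of $Q$ by one requires two further moments. So the gain improves when letters that occur three, five, seven, … times become plentiful, while letters that occur twice give no benefit on their own.

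## VII. Impact of Prefix Constraint

A packet header already marks the end of the codeword, so the prefix condition can be dropped, as discussed in [1]. Our codes are prefix-free. Our converses use only the fact that correctly decoded strings have distinct codewords, given the information at the decoder. Theorems 1–4 therefore hold unchanged when codewords may be arbitrary binary strings.

## VIII. A Network Case Study

Consider the server and the router of Section II. Take $\epsilon=1/n$, $m\ge k$ and strongly correlated sources. The gain on their link is $g_{\rm D}$, and it would be $g_{\rm ED}$ if the server had a copy of the memory.

*Zipf's law.* Let $P(i)$ be proportional to $1/i$ for $i\le k$. Then $-\log P(a)/\log n$, for $a$ drawn from $P$, is asymptotically uniform on $[0,\kappa]$. Hence $H(P)\sim\frac\kappa2\log n$ and $I_\infty\sim\frac{(\kappa-1)^2}{2\kappa}n\log n$. Theorem 3 applies for every small $\delta$, and the letters that are not rare contribute at most $(\delta+o(1))n\log n$ to $I_\infty$. Therefore

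$$g_{\rm ED}\to1+(1-1/\kappa)^2,\qquad g_{\rm D}\to1 .$$

*Jeffreys' prior on a sparse support.* Let $k=N^2$, and draw $P$ from Jeffreys' prior on $N$ letters. Its probabilities are normalized i.i.d. Gamma$(1/2)$ variables. By the law of large numbers, Theorem 4 applies almost surely, with $\nu$ a Gamma$(3/2)$ law.

The reciprocal of $\Lambda_r$ is the sum of the squares of the first $r+1$ orthonormal polynomials at zero. Here these are Laguerre polynomials [20], and

$$\frac1{\Lambda_r}=\sum_{j=0}^r\binom{j+1/2}{j}=\binom{r+3/2}{r}.$$

Thus $g_{\rm ED}\to2$, a traffic reduction of 50%, while $g_{\rm D}\to2/(1+\Lambda_r)$.

| Limit of $\log n/\log N$ | $r$ | $\Lambda_r$ | Limit of $g_{\rm D}$ | Traffic reduction |
|---|---|---|---|---|
| $(0,2/3)$ | 0 | $1$ | $1$ | 0% |
| $(2/3,4/5)$ | 1 | $2/5$ | $10/7$ | 30% |
| $(4/5,6/7)$ | 2 | $8/35$ | $70/43$ | 38.6% |
| $(6/7,8/9)$ | 3 | $16/105$ | $210/121$ | 42.4% |

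The same table holds for a low-entropy version of this source. Give the $N$ letters total mass $1/(2\log N)$ and put the rest on one further letter, so that the entropy tends to half a bit per letter.

If $P$ is instead uniform on $N$ letters, then $\Lambda_1=0$. The gain jumps from 1 to 2 as $n$ passes $N^{2/3}$.

## IX. Conclusion

For large-alphabet memoryless sources, we determined the first-order redundancy of universal compression with decoder side information at every source, assuming strong correlation and $(\ln n)^{18}\le\ln(1/\epsilon)\le n^{1-\gamma}$. One code attains it for all sources. The encoder obtains the part of the shared-memory saving that it can certify from repetitions within the packet. That part is negligible for Zipf's law and follows a staircase for sparse sources, already at $\epsilon=1/n$.

We have not proved the general formula for larger $\epsilon$ or for $t=O(m)$, and we have not treated Markov sources. The results are asymptotic, and the decoder is not computationally efficient.

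## Appendix

**Lemma 5.** Let $q\le2J$.

(a) Suppose that each of $k$ independent items falls into at most one of the cells $0,\dots,q$. Let $\psi$ be the vector of cell counts and $\bar\psi$ its mean. Then $\mathbb P(K_q(\psi\|\bar\psi)>y)\le(k+1)^{q+1}e^{-y}$.

(b) Let $L\ge\ln^{18}n$ and $x,y,z\in[0,k]^{q+1}$. If $\min\{K_q(x\|y),K_q(y\|x)\}\le h$ and $K_q(y\|z)\le2L$, then $K_q(x\|z)\le K_q(y\|z)+O(L/\ln n)$.

*Proof.* (a) For $c_j\ge0$ we have $\mathbb E\prod_jc_j^{\psi_j}\le\exp\sum_j\bar\psi_j(c_j-1)$. Taking $c_j=x_j/\bar\psi_j$ in the cells with nonzero mean gives

$$\mathbb P(\psi=x)\le e^{-\sum_jd(x_j\|\bar\psi_j)}\le e^{-K_q(x\|\bar\psi)}.$$

There are at most $(k+1)^{q+1}$ possible values of $x$.

(b) For scalars in $[1,k+1]$,

$$d(x\|z)=d(y\|z)+d(x\|y)+(x-y)\ln(y/z).$$

Put $u=|\sqrt x-\sqrt y|$ and $w=|\sqrt y-\sqrt z|$. Then $u^2\le\min\{d(x\|y),d(y\|x)\}$ and $w^2\le d(y\|z)$. The bounds $e^c-1\ge c$ and $1-e^{-c}\ge c/(1+c)$ for $c\ge0$ give

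$$\sqrt y\,|\ln(y/z)|\le(2+|\ln(y/z)|)\,w.$$

Applied to the pair $x,y$, the same inequality gives $d(x\|y)\le(x-y)\ln(x/y)=O(u^2\ln n)$. Since $|x-y|\le2u\sqrt y+u^2$, the last two terms of the identity are $O((u^2+uw)\ln n)$. By Cauchy–Schwarz, their sum over the coordinates is $O((h+\sqrt{hL})\ln n)=O(L/\ln n)$. ∎

The next lemma continues the divergence analytically in the sample size. Extrapolating an analytic function through a polynomial of logarithmic degree is a standard device (see [21]).

**Lemma 6.** Let $\alpha=(\ln n)^{-10}$ and $\|\rho\|,\|\rho'\|\le k$, and put $K=K_{2J}(\Phi(\rho)\|\Phi(\rho'))$. Then

$$K_J\big(\Phi(e^{-\alpha\lambda}\rho)\,\|\,\Phi(e^{-\alpha\lambda}\rho')\big)\le\big(1+O(1/\ln n)\big)(K+3).$$

*Proof.* For $\operatorname{Re}z>0$, let

$$\Psi_j(z)=\frac1z+\int\operatorname{poi}(j;z\lambda)\,d\rho,$$

and define $\Psi'_j$ in the same way from $\rho'$. Put $F(z)=\sum_{j=0}^Jd(\Psi_j(z)\|\Psi_j'(z))$. We have

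$$\Phi_j(e^{-\alpha\lambda}\rho)+(1+\alpha)^{-j-1}=(1+\alpha)^{-j}\Psi_j(1+\alpha).$$

By homogeneity and subadditivity of $d$, it suffices to bound $F(1+\alpha)$.

*Analyticity.* Let $\Delta=\ln^7n$ and $R=1/(4\Delta)$. For $|z-1|\le R$ and $j\le J$,

$$\operatorname{poi}(j;z\lambda)=\operatorname{poi}(j;\lambda)\exp\big((z-1)(j-\lambda)+O(JR^2)\big),\qquad JR^2=o(1).$$

Put $x=|\lambda-j|$. If $x\le\Delta$, the exponential factor has positive real part and modulus at most 2. If $x>\Delta$, then

$$\operatorname{poi}(j;\lambda)\le e^{-x^2/(2J+2x)}\le e^{-x\Delta/(4J)},$$

and so $|\operatorname{poi}(j;z\lambda)|\le e^{-(\ln n)^2/9}$. Hence $\Psi_j$ and $\Psi'_j$ have real part at least $1/2$ and modulus at most $3k$. It follows that $F$ is analytic on the disc, with $|F|\le n^{O(1)}$.

*Smaller samples.* For real $z\in[1-R,1]$, binomial thinning gives

$$\Psi_j(z)=\sum_{i\ge j}\binom ijz^j(1-z)^{i-j}\,\Psi_i(1),$$

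and likewise for $\Psi'_j$. By subadditivity,

$$0\le F(z)\le\sum_i\mathbb P(\mathrm{Bin}(i,z)\le J)\,d(\Psi_i(1)\|\Psi'_i(1))\le K+n^{O(1)}\sum_{i>2J}(4R)^{i/2}\le K+1 .$$

*Extrapolation.* By Cauchy's estimates, a Taylor polynomial of $F$ at 1 of degree $q=O(\ln n)$ is within 1 of $F$ for $|z-1|\le R/2$. Its modulus is at most $K+2$ on $[1-R/2,1]$. By the extremal property of the Chebyshev polynomial $T_q$, its modulus at $1+\alpha$ is at most

$$(K+2)\,T_q(1+4\alpha/R)\le(K+2)\,e^{4q^2\alpha/R}.$$

Finally, $q^2\alpha/R=O(1/\ln n)$. ∎

Bounds of the following kind are known [22]. We include a proof by the Charlier–Parseval method of [23].

**Lemma 7.** Suppose that finitely many independent items each fall into at most one of $q$ cells, item $a$ falling into cell $j$ with probability $p_{aj}$. If $\tau=\sum_j\max_ap_{aj}<1$, then the $\chi^2$-divergence of the cell counts from independent Poisson variables with the same means is at most $\tau/(1-\tau)$.

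*Proof.* Let $\psi_j$ be the counts and $\bar\psi_j$ their means, and discard cells with mean zero. Write

$$\prod_j(1+z_j)^{x_j}e^{-\bar\psi_jz_j}=\sum_iC_i(x)\frac{z^i}{i!},$$

where $i$ is a multi-index. The Charlier polynomials $C_i$ form an orthogonal basis for the Poisson law, with squared norms $i!\,\bar\psi^i$. The expectation of the left side at $x=\psi$ is $G(z)=\prod_a(1+w_a)e^{-w_a}$, where $w_a=\sum_jp_{aj}z_j$.

Let the $z_j$ be independent circular complex Gaussians with $\mathbb E|z_j|^2=1/\bar\psi_j$. Parseval's identity and the bound $|(1+w)e^{-w}|^2\le e^{|w|^2}$ give

$$1+\chi^2=\sum_i\frac{(\mathbb EC_i(\psi))^2}{i!\,\bar\psi^i}=\mathbb E|G(z)|^2\le\mathbb E\exp\sum_a|w_a|^2 .$$

The exponent is a nonnegative Hermitian form in standard complex Gaussians, with trace $\sum_{a,j}p_{aj}^2/\bar\psi_j\le\tau$. If its eigenvalues are $c_j$, the last expectation equals $\prod_j(1-c_j)^{-1}\le1/(1-\tau)$. ∎

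## References

[1] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625, 2019.

[2] A. Beirami and F. Fekri, "On lossless universal compression of distributed identical sources," arXiv:1206.4245, 2012.

[3] A. Beirami and F. Fekri, "Network compression: Memory-assisted universal coding of sources with correlated parameters," arXiv:1210.2144, 2012.

[4] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[5] S. C. Draper, "Universal incremental Slepian-Wolf coding," in *Proc. Allerton Conf.*, 2004.

[6] E.-H. Yang and D.-K. He, "Interactive encoding and decoding for one way learning: Near lossless recovery with side information at the decoder," *IEEE Trans. Inf. Theory*, 2010.

[7] S. Kuzuoka and S. Watanabe, "An information-spectrum approach to weak variable-length source coding with side-information," arXiv:1401.3809, 2014.

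[8] N. Weinberger and N. Merhav, "Optimum trade-offs between the error exponent and the excess-rate exponent of variable-rate Slepian-Wolf coding," arXiv:1401.0892, 2014.

[9] J. Chen, D.-K. He, A. Jagmohan, and L. A. Lastras-Montaño, "On the reliability function of variable-rate Slepian-Wolf coding," arXiv:1505.01137, 2015.

[10] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, 1976.

[11] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. FOCS*, 2011.

[12] A. Orlitsky, A. T. Suresh, and Y. Wu, "Estimating the number of unseen species: A bird in the hand is worth log n in the bush," arXiv:1511.07428, 2015.

[13] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[14] J. Acharya, H. Das, A. Orlitsky, and A. T. Suresh, "A unified maximum likelihood approach for estimating symmetric properties of discrete distributions," in *Proc. ICML*, 2017.

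[15] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith, "Strong lower bounds for approximating distribution support size and the distinct elements problem," *SIAM J. Comput.*, 2009.

[16] P. Valiant, "Testing symmetric properties of distributions," *SIAM J. Comput.*, 2011.

[17] B. Harris, "Determining bounds on integrals with applications to cataloging problems," *Ann. Math. Statist.*, 1959.

[18] C. X. Mao and B. G. Lindsay, "Estimating the number of classes," *Ann. Statist.*, 2007.

[19] T. Batu and C. L. Canonne, "Generalized uniformity testing," in *Proc. FOCS*, 2017.

[20] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[21] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, 2019.

[22] B. Roos, "On the rate of multivariate Poisson convergence," *J. Multivariate Anal.*, 1999.

[23] V. Zacharovas and H.-K. Hwang, "A Charlier–Parseval approach to Poisson approximation and its applications," *Lith. Math. J.*, 2010.
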